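# From Reflow Loss to One-Step Categorical Generation: Minimax Rates Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Reflow trains a velocity field by regression along interpolants and then uses it to generate in one step. We determine how much the regression loss alone guarantees for one-hot sequences of length $L$ over $K$ symbols, on the Fisher–Rao sphere and for two standard flat interpolations. For any coupling and any measurable field with per-token loss at most $\varepsilon\le1$, one evaluation at a small random time generates the target of the coupling with per-token KL divergence $O(R)$. Here $R$ is an explicit function of $\varepsilon$, $K$, the geometry and the law of the training time. Conversely, every sampler making $M$ adaptive evaluations has per-token error at least $c\min\{R,1\}-C\log(MK/\varepsilon)/L$ on some exactly straight coupling and some irregular field with loss at most $\varepsilon$. Thus, when $R\le1$ and sequences are long enough, one step is minimax optimal up to a universal constant. For uniform training times and up to logarithmic factors, the rate in this regime is $K^{1/4}\sqrt\varepsilon$ on the Fisher–Rao sphere and $K^{1/2}\sqrt\varepsilon$ on the flat simplex.

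## 1 Introduction

Continuous flows generate discrete data by moving each token from a random position to a one-hot vector [3, 4, 5]. Integrating such a flow takes many network evaluations. Rectified Flow [2] aims to remove this cost by retraining on the flow's own input–output pairs, a procedure called reflow. ReSFlow [1] carries reflow to the Fisher–Rao sphere. It proves, for rectifiable couplings, that some iterate among the first $N$ has straightness defect $O(1/N)$, and it offers this as the basis for one-step generation.

One link in this argument is missing. The defect and the training loss are averages over time along the training interpolants, whereas the sampler evaluates the field at one time, on pure noise. Existing error bounds assume a Lipschitz field and deteriorate exponentially with its Lipschitz constant [6]. This assumption suits categorical data poorly, because a one-step map onto a finite set is discontinuous unless it is constant [7]. We therefore ask: *what does a small reflow loss guarantee about the generated sequences if nothing else is known about the network?*

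It is not clear that it guarantees anything. At a fixed positive time, the interpolants may occupy an exponentially small part of the state space, and the loss ignores the field elsewhere. A sampler does not know where that part is.

In this work, we answer the question for one-hot sequences in three geometries.

- **A guarantee without regularity.** One evaluation on fresh noise, at a small random time, has KL and total variation error controlled by the loss (Theorem 3.1). The coupling and the field are arbitrary. Error is measured against the target of the coupling.
- **A matching lower bound.** When the resulting rate is at most one nat per token and sequences are long, it is optimal up to a universal constant in the worst case. This holds even against samplers making exponentially many adaptive evaluations, with a small enough exponent, and even for exactly straight couplings (Theorem 3.2).
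- **The roles of geometry and schedule.** With uniform training times, the same loss gives a polynomially better worst-case guarantee in $K$ on the Fisher–Rao sphere than on the flat simplex. The law of the training time determines the exponent of $\varepsilon$ (Section 4).

## 2 Preliminaries

**Notations.** Let $K\ge2$ and $[K]=\{1,\dots,K\}$, and let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$. Ties in $\arg\max$ go to the smallest index. Norms are Euclidean and logarithms are natural. The constants $c,C,c_0$ are positive and universal.

### 2.1 Categorical Flow Matching

Each token has a state space $\mathcal X$ and a prior $p_0$. We consider three geometries and attach a number $a\ge1$ to each.

| Geometry | $\mathcal X$ | Prior $p_0$ | $a$ |
|---|---|---|---|
| Fisher–Rao [1, 3] | $\mathbb S^{K-1}_+$ | law of $\sqrt\mu$, with $\mu$ uniform on $\Delta^{K-1}$ | $\sqrt{K\log(eK)}$ |
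| Linear [1, 5] | $\Delta^{K-1}$ | uniform | $K$ |
| Gaussian [7] | $\mathbb R^K$ | $N(0,I)$ | $\sqrt{\log(eK)}$ |

On the sphere, $\operatorname{Exp}$ and $\operatorname{Log}$ are the Riemannian exponential and logarithm. In the flat geometries, $\operatorname{Exp}_xw=x+w$ and $\operatorname{Log}_xz=z-x$. The path to symbol $j$ and its velocity at position $z$ are

$$\Phi^t_j(x)=\operatorname{Exp}_x(t\operatorname{Log}_xe_j),\qquad u_j(z,t)=\frac{\operatorname{Log}_ze_j}{1-t}.$$

For a sequence $y$, the maps $\Phi^t_y$ and $u_y$ act token by token.

A *coupling* is any random pair $(X_0,Y)$ with $X_0\sim p_0^{\otimes L}$ and $Y\in[K]^L$. Its *target* is $q=\operatorname{Law}(Y)$. Its interpolant is $X_t=\Phi^t_Y(X_0)$, so $\dot X_t=u_Y(X_t,t)$.

A *field* is any measurable map $v$ assigning a tangent vector to each $(z,t)\in\mathcal X^L\times[0,1)$. Given a probability law $\omega$ on $[0,1)$ for the training time, the per-token loss is

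$$\mathcal L_\omega(v)=\frac1L\int\mathbb E\|v(X_t,t)-\dot X_t\|^2\,\omega(dt).$$

ReSFlow and its Euclidean baseline use the first two geometries with $\omega$ uniform.

### 2.2 Rectified Flow

Let $v^X(z,t)=\mathbb E[\dot X_t\mid X_t=z]$. For uniform $\omega$,

$$L\,\mathcal L_\omega(v)=V+\int_0^1\mathbb E\|(v-v^X)(X_t,t)\|^2dt,\qquad V=\int_0^1\mathbb E\|\dot X_t-v^X(X_t,t)\|^2dt.\tag{1}$$

Reflow replaces the coupling by the endpoints of the flow of $v^X$, with the aim of making $V$ small. We call a coupling *straight* if $Y$ is almost surely a function of $X_t$ for every $t\in[0,1)$. Such a coupling is deterministic and has $V=0$.

In practice the pairs come from a learned teacher, and $q$ is the teacher's output law. Related work is discussed in Appendix A.

## 3 Method

### 3.1 Why the Loss Does Not Control the Sampler at Time Zero

The sampler of [1] decodes $\operatorname{Exp}_{X_0}v(X_0,0)$. If $\omega$ has no atom at zero, $v(\cdot,0)$ can be changed arbitrarily without changing the loss. A guarantee based on the loss alone must therefore use positive times, where the law of $X_t$ is unknown.

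Discreteness resolves this difficulty. Each sequence $y$ in the support has positive probability, and

$$q(y)\operatorname{Law}(X_0\mid Y=y)\le p_0^{\otimes L}.\tag{2}$$

Conditionally on $Y=y$, the interpolant is the image of $X_0$ under a single smooth injective map, however irregular the coupling is. That map compresses probability by about $e^{at}$ per token. For small $t$, fresh noise therefore nearly dominates the interpolants of each sequence.

### 3.2 One-Step Sampling at a Random Time

Let $\bar p_t=p_0$ in the Fisher–Rao and linear geometries, and let $\bar p_t=N(0,(1-t)^2I)$ in the Gaussian geometry.

**Algorithm 1** (parameters $\delta,\beta$).

1. Draw $t$ from $\omega$ conditioned on $[0,\delta]$, and draw $Z\sim\bar p_t^{\otimes L}$.
2. Evaluate $v(Z,t)$ once, and set $\hat y_l=\arg\max\operatorname{Exp}_{Z_l}\big((1-t)v_l(Z,t)\big)$ for each position $l$.
3. Independently with probability $\beta$, replace each token by a uniform symbol.

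We write $\hat q$ for the output law of a sampler.

### 3.3 Theoretical Guarantees

Fix one of the three geometries and any $K\ge2$, $L\ge1$, $\omega$ and $\varepsilon\in(0,1]$. Define

$$\eta(\delta)=\min\Big\{1,\frac{\varepsilon}{\omega([0,\delta])}\Big\},\qquad H(\eta)=\eta\log\frac{eK}{\eta},$$

with $\eta(\delta)=1$ if the denominator vanishes. The rate is

$$R=\inf_{0\le\delta\le1/(2a)}\big\{a\delta+H(\eta(\delta))\big\}.\tag{3}$$

The first term pays for using noise in place of the interpolant. The second pays for correcting a fraction $\eta$ of wrong tokens.

**Theorem 3.1 (One-Step Guarantee).** *Let $(X_0,Y)$ be any coupling, and let $v$ be any field with $\mathcal L_\omega(v)\le\varepsilon$. Let $0\le\delta\le1/(2a)$ satisfy $\omega([0,\delta])>0$, and put $\eta=\eta(\delta)$. Then Algorithm 1 satisfies*

$$\mathrm{KL}(q\|\hat q)\le L\big(13a\delta+3H(\eta)\big)\quad\text{for }\beta=\eta/e,$$

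$$\mathrm{TV}(q,\hat q)\le L\big(13a\delta+2\eta\big)\quad\text{for }\beta=0.$$

To state the converse, define an *$M$-query sampler* as a measurable randomized algorithm that evaluates $v$ at no more than $M\ge1$ adaptively chosen points and outputs a sequence. It knows the geometry and $K,L,\omega,\varepsilon$, and its computation is unlimited. It has no other access to the field or the coupling. ODE solvers, stochastic correctors and restart schemes within the budget are all examples.

**Theorem 3.2 (Lower Bound for Adaptive Samplers).** *For every $M$-query sampler, there are a straight coupling and a field with $\mathcal L_\omega(v)\le\varepsilon$ such that*

$$\hat q(\operatorname{supp}q)\le(MK/\varepsilon)^C\exp\big(-cL\min\{R,1\}\big).$$

*Proof sketch.* Half of the sequence is a fixed sparse secret. At early times the field predicts everything except the secret, which costs little loss. At later times it reveals the secret only at points that look like true interpolants. Which points qualify depends on a random function of the initial noise of the secret tokens. To reuse an early answer at a later time, the sampler must move those tokens in the correct directions, which requires knowing the secret. Appendix B.3 gives the proof.

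Let $\mathfrak M(\varepsilon,M)$ be the infimum, over $M$-query samplers, of the supremum of $\mathrm{KL}(q\|\hat q)/L$ over couplings and fields with loss at most $\varepsilon$.

**Theorem 3.3 (Minimax Rate).** *We have*

$$c\min\{R,1\}-\frac{C\log(MK/\varepsilon)}{L}\ \le\ \mathfrak M(\varepsilon,M)\ \le\ \mathfrak M(\varepsilon,1)\ \le\ 13R.$$

*In particular, if $R\le1$ and $LR\ge(2C/c)\log(MK/\varepsilon)$, then $cR/2\le\mathfrak M(\varepsilon,M)\le13R$. The same bounds hold if only straight couplings are allowed.*

*Proof.* The lower bound follows from Theorem 3.2 and $\mathrm{KL}(q\|\hat q)\ge-\log\hat q(\operatorname{supp}q)$. For the upper bound, optimize Theorem 3.1 over $\delta$. When $\omega([0,\delta])=0$, output a uniform sequence instead. Its per-token divergence is at most $\log K\le H(1)$. ∎

## 4 Consequences

The calculations for this section are in Appendix B.4.

### 4.1 Geometry

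Let $\omega$ be uniform and put $h=a\varepsilon$. If $h\le1$ and $h\log(eK/h)\le1$, then

$$\tfrac12\sqrt{h\log(eK/h)}\ \le\ R\ \le\ \tfrac72\sqrt{h\log(eK/h)}.\tag{4}$$

For long sequences, Theorem 3.3 gives the following worst-case comparison, with logarithmic factors omitted.

| Geometry | Minimax KL per token | Loss needed for a fixed small KL per token |
|---|---|---|
| Linear | $K^{1/2}\sqrt\varepsilon$ | $K^{-1}$ |
| Fisher–Rao | $K^{1/4}\sqrt\varepsilon$ | $K^{-1/2}$ |
| Gaussian | $\sqrt\varepsilon$ | $1$ |

This is a precise sense in which spherical reflow is better than Euclidean reflow on the simplex, as argued in [1]. The advantage comes from the time scale: $R$ depends on the geometry and the schedule only through $s\mapsto\omega([0,s/a])$. Concentrating training times at scale $1/a$ removes the difference.

For uniform $\omega$ and $a\varepsilon\le1$, one step also achieves total variation at most $11L\sqrt{a\varepsilon}$. Once $L\sqrt{a\varepsilon}$ exceeds a large multiple of $\log(MK/\varepsilon)$, every $M$-query sampler has total variation close to one on some instance. Thus, for polynomially many evaluations, the threshold for accuracy of the whole sequence is $\varepsilon\approx1/(aL^2)$, up to logarithmic factors.

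### 4.2 Training-Time Schedule

Fix $K$ and let $\varepsilon\to0$. Constants in the next table may depend on $K$ and $\omega$.

| Training-time law | $R$ |
|---|---|
| Atom at zero, as in distillation | $\asymp\varepsilon\log(1/\varepsilon)$ |
| $\omega([0,\delta])\asymp\delta^b$ with $b>0$ | $\asymp(\varepsilon\log(1/\varepsilon))^{1/(b+1)}$ |
| Standard logit-normal [9] | $\exp\big(-(1+o(1))\sqrt{2\log(1/\varepsilon)}\big)$ |

Under the logit-normal schedule, no sampler with polynomially many evaluations has a per-token guarantee that is a positive power of the loss, uniformly in $L$.

### 4.3 Number of Reflow Rounds

An *exact reflow round* replaces a coupling by the endpoints of an absolutely continuous process $Z$ satisfying $\dot Z_t=v^X(Z_t,t)$ and $\operatorname{Law}(Z_t)=\operatorname{Law}(X_t)$ for all $t$. Such a process exists by the superposition principle, which represents a weakly continuous solution of the continuity equation with bounded Borel velocity by a random integral curve [16, Theorem 8.2.1]. We do not require uniqueness.

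**Corollary 4.1 (Reflow to One-Step Generation).** *In the Fisher–Rao geometry with uniform $\omega$, one of the first $N$ couplings of any exact reflow sequence has the following property. Let $v$ satisfy $\frac1L\int_0^1\mathbb E\|(v-v^X)(X_t,t)\|^2dt\le\xi$, and put*

$$h=\frac{\pi\log(eK)}{N}+\xi\sqrt{K\log(eK)}.$$

*If $h\le1$ and $h\log(eK/h)\le1$, then Algorithm 1 with suitable parameters has*

$$\mathrm{KL}(q\|\hat q)/L\le46\sqrt{h\log(eK/h)}.$$

For sufficiently accurate regression, a fixed per-token error thus needs $O(\log^2K)$ exact rounds, independently of $L$.

### 4.4 The Original ReSFlow Sampler

Regularity in time alone is enough to recover the sampler of [1].

**Corollary 4.2 (Sampling at Time Zero).** *In the Fisher–Rao setting of Theorem 3.1, suppose also that $\|v(z,t)-v(z,0)\|^2\le\Lambda^2t^2L$ for all $z$ and all $t\le\delta$. Then both bounds hold for Algorithm 1 run at $t=0$, with $\eta$ replaced throughout by*

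$$\eta'=\min\Big\{1,\ \frac{3\varepsilon}{\omega([0,\delta])}+3(\Lambda^2+3)\delta^2\Big\}.$$

## 5 Conclusion

For one-hot data in the three geometries considered, the reflow loss certifies a one-step generator without any smoothness assumption. When $R\le1$ and sequences are long, formula (3) gives the best worst-case KL guarantee up to a universal constant. A natural next question is which structural properties of a teacher, such as optimality of its transport, allow additional sampling steps to improve this rate.

## A Related Work

The telescoping argument for straightening is due to Liu et al. [2], and its spherical form to Jia et al. [1]. We reuse it in Corollary 4.1. Chambolle and Hertrich [10] allow non-unique reflow steps and explain why the straightening bound need not yield a one-step model in the limit.

The closest error bound is that of Bansal et al. [6]. It controls Wasserstein error through straightness and the velocity error at the solver's grid times, with a factor exponential in the Lipschitz constant. Roos et al. [11] bound the Lagrangian residual of a categorical flow map by an endpoint loss. KL guarantees from estimation error are known for many-step stochastic samplers [13, 17], and oracle lower bounds are known for parallel sampling from exact conditional marginals [18]. We know of no earlier matching bounds for sampling from a field specified only by its reflow loss.

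Stark et al. [5] identified the shrinking supports and the $1/K$ time scale of linear simplex flows. Lee et al. [8] found empirically that reflow benefits from more training near the endpoints of the time interval. Formula (3) quantifies the worst-case effect of both the time scale and the training mass near zero.

Our upper bound is a variational bound in the sense of [14], with the interpolant as latent variable. The teacher in our lower bound is straight because it is triangular, the mechanism also behind autoregressive straight couplings [12]. The query analysis uses the "identical until bad" method from cryptography [15].

## B Proofs

### B.1 Geometric and Probabilistic Preliminaries

**Lemma B.1 (Paths).** *In each geometry, the following hold for $0\le t<1$.*

1. *$\Phi_j^t(x)=\lambda x+\tau e_j$ for some $0<\lambda\le1$ and $\tau\ge t$.*
2. *$\Phi^t_j$ is injective. If $t<t'<1$ and $r=(t'-t)/(1-t)$, then $\Phi^{t'}_j=\Phi^r_j\circ\Phi^t_j$, and $j\mapsto\Phi^r_j(z)$ is injective for every $z$.*
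3. *$\|u_i(z,t)-u_j(z,t)\|\le\pi/(1-t)$.*
4. *If $\arg\max\operatorname{Exp}_zw\ne j$, then $\|w-\operatorname{Log}_ze_j\|^2\ge1/2$.*

*Proof.* Parts 1–3 are immediate in the flat geometries. On the sphere, let $\theta=\arccos x_j\le\pi/2$. Then

$$\lambda=\frac{\sin((1-t)\theta)}{\sin\theta},\qquad\tau=\frac{\sin(t\theta)}{\sin\theta},$$

interpreted as limits at $\theta=0$. Part 1 follows because sine is increasing and concave on $[0,\pi/2]$.

In polar coordinates about $e_j$, the map $\Phi^t_j$ multiplies $\theta$ by $1-t$. This gives its injectivity and the composition rule. The vectors $\operatorname{Log}_ze_j$ are distinct and have norm at most $\pi/2$, and $\operatorname{Exp}_z$ is injective on that ball. This proves the rest of parts 2 and 3.

For part 4, a vector whose $j$-th coordinate is not strictly largest has distance at least $1/\sqrt2$ from $e_j$. The map $\operatorname{Exp}_z$ is 1-Lipschitz into $\mathbb R^K$. On the sphere this holds because the singular values of its differential at $w$ are $1$ and $|\sin\|w\||/\|w\|$. ∎

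A uniform point of the simplex can be written as $\mu_i=E_i/\sum_kE_k$, with independent standard exponentials $E_i$, and it is independent of their sum. Hence $\mathbb E\max_i\mu_i=K^{-1}\sum_{i\le K}1/i$. In the Fisher–Rao geometry, Jensen's inequality gives

$$\int\max_ix_i\,dp_0\le\sqrt{\log(eK)/K}=a/K.\tag{5}$$

**Lemma B.2 (Compression).** *For $0\le t\le1/(2a)$, there is a function $D_t\ge0$ on $\mathcal X$ with $\int D_t\,dp_0\le13at$ such that, for every $j$ and every measurable $f\ge0$,*

$$\int f\,d\bar p_t\ \ge\ \int f(\Phi^t_j(x))\,e^{-D_t(x)}\,p_0(dx).$$

*Proof.* Note that $t\le1/2$.

*Linear geometry.* The map $\Phi_j^t$ embeds the simplex in itself with Jacobian $(1-t)^{K-1}$. Take $D_t=2Kt$.

*Gaussian geometry.* Put $\rho=t/(1-t)\le\min\{2t,1\}$. Since $\Phi^t_j(x)=(1-t)(x+\rho e_j)$, equality holds with the weight $e^{-\rho x_j-\rho^2/2}$. Take $D_t(x)=2t(\max_ix_i)_++t$. Its mean is at most $2t\sqrt{2\log(K+1)}+t\le4at$.

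*Fisher–Rao geometry.* In polar coordinates about $e_j$, the angle $\theta$ is independent of the direction. Since $\cos^2\theta\sim\mathrm{Beta}(1,K-1)$, its density is

$$g(\theta)=2(K-1)\cos\theta\,\sin^{2K-3}\theta.$$

By a change of variables, the inequality holds with weight $w=(1-t)g((1-t)\theta)/g(\theta)$. Cosine is decreasing, so

$$-\log w\le2t+(2K-3)\int_{1-t}^1\theta\cot(r\theta)\,dr.$$

For $r\in[1-t,1]$,

$$\theta\cot(r\theta)=\frac1r\cdot\frac{r\theta}{\sin(r\theta)}\cdot\cos(r\theta)\le\pi\Big(x_j+\frac{\pi t}2\Big).$$

We may therefore take $D_t(x)=2t+2\pi Kt\max_ix_i+\pi^2Kt^2$. Here $a>1.8$ and $Kt\le a/2$. By (5), the mean is at most $(2/1.8+2\pi+\pi^2/2)at\le13at$. ∎

Let $\mathcal E_\delta$ be the set of $x\in\mathcal X$ such that $\arg\max x\ne1$ and the two largest coordinates of $x$ differ by less than $\delta$.

**Lemma B.3 (Near ties).** *There is a universal $c_0>0$ such that $p_0(\mathcal E_\delta)\ge c_0a\delta$ for $0\le\delta\le1/a$.*

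*Proof.* By symmetry, the condition $\arg\max x\ne1$ costs a factor $1-1/K\ge1/2$. It remains to bound the gap between the two largest coordinates.

In the Fisher–Rao and linear geometries, condition on the $K-1$ smallest exponentials. Let $U$ be their maximum and $S$ their sum. The largest exponential is $U+E$, where $E$ is an independent standard exponential. The gap is at most $E/A$, with $A=2\sqrt{US}$ on the sphere and $A=S$ on the simplex.

In the Gaussian geometry, condition on the $K-1$ smallest coordinates, let $U$ be their maximum, and put $A=U_+$. The largest coordinate is a standard Gaussian conditioned to exceed $U$. Its hazard rate is at least $A$.

In each case, the conditional probability that the gap is at least $\delta$ is at most $e^{-A\delta}$. As $K\to\infty$, the ratio $A/a$ converges in probability to $2$, $1$ and $\sqrt2$, respectively. Also $\mathbb P(A\ge a/2)>0$ for each fixed $K$. Hence $\inf_K\mathbb P(A\ge a/2)>0$. Finally, $1-e^{-a\delta/2}\ge a\delta/4$. ∎

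### B.2 The One-Step Guarantee

*Proof of Theorem 3.1.* Let $\omega_\delta$ be $\omega$ conditioned on $[0,\delta]$. Let $r(y\mid z,t)$ be the probability that Steps 2–3 output $y$, and put $D_t(x)=\sum_lD_t(x_l)$.

Lemma B.2 is an inequality between measures, so it is preserved under products. Combining it with (2) gives, for every $y$ in the support of $q$,

$$\begin{aligned}\hat q(y)&=\iint r(y\mid z,t)\,\bar p_t^{\otimes L}(dz)\,\omega_\delta(dt)\\&\ge\iint r(y\mid\Phi^t_y(x),t)\,e^{-D_t(x)}\,p_0^{\otimes L}(dx)\,\omega_\delta(dt)\\&\ge q(y)\,\mathbb E\big[r(Y\mid X_t,t)\,e^{-D_t(X_0)}\ \big|\ Y=y\big].\end{aligned}\tag{6}$$

In the last line, $t\sim\omega_\delta$ is independent of the coupling. The field is now evaluated only on training interpolants.

Let $W$ be the number of positions at which Step 2, applied to $(X_t,t)$, disagrees with $Y$. By Lemma B.1(4),

$$W\le2(1-t)^2\|v(X_t,t)-\dot X_t\|^2.$$

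Using also $W\le L$ and Lemma B.2, we obtain

$$\mathbb EW\le2L\eta,\qquad\mathbb ED_t(X_0)\le13La\delta.\tag{7}$$

Take $\beta=\eta/e$. The true symbol is output with probability at least $1-\beta\ge e^{-2\beta}$ at a correct position, and with probability $\beta/K$ at a wrong one. By (6) and Jensen's inequality,

$$\mathrm{KL}(q\|\hat q)\le\mathbb ED_t(X_0)+2\beta L+\mathbb EW\,\log(K/\beta)\le L\big(13a\delta+3H(\eta)\big).$$

Now take $\beta=0$, so that $r(Y\mid X_t,t)=\mathbf 1\{W=0\}$. By (6),

$$\mathrm{TV}(q,\hat q)=\sum_y(q(y)-\hat q(y))_+\le\mathbb E\big[1-\mathbf 1\{W=0\}e^{-D_t(X_0)}\big]\le\mathbb ED_t(X_0)+\mathbb EW.$$

The second claim follows from (7). ∎

### B.3 The Lower Bound

*Proof of Theorem 3.2.*

*Step 1 (Parameters).* Put

$$s=\min\{R,1\},\qquad\delta=\frac{s}{2a},\qquad\eta=\eta(\delta).$$

Then $\delta\le1/2$ and $\eta\ge\varepsilon$. Definition (3) gives $H(\eta)\ge s/2$.

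Set $c=\min\{1/200,c_0/40\}$. If the claimed bound is at least one, a constant $Y$ with its exact field proves it. Since $K/\varepsilon\ge2$, by choosing the universal constant $C\ge5$ large enough we may therefore assume

$$Ls\ge\max\{200,128/c_0\}\,\log(8K/\varepsilon).\tag{8}$$

Let $I$ be the first $\lfloor L/2\rfloor$ positions and $J$ the remaining ones. Put $m=\lfloor\eta L/100\rfloor$. By (8) and $H(\eta)\ge s/2$, we have $m\ge1$.

Let $\mathcal S$ be the set of strings in $[K]^I$ with exactly $m$ entries different from $1$. These are the possible secrets. Since $|I|\ge L/3$,

$$|\mathcal S|\ge\Big(\frac{|I|(K-1)}m\Big)^m\ge\Big(\frac{eK}\eta\Big)^{\eta L/100-1}\ge\frac{\varepsilon}{eK}\,e^{Ls/200}.\tag{9}$$

A *mask* is an element of $\{0,1\}^J$ with exactly $n_0=\lceil|J|/2\rceil$ zeros. Put $k=n_0\,p_0(\mathcal E_\delta)/2$. Since $n_0\ge L/4$, Lemma B.3 and (8) give

$$k\ge c_0Ls/16\ge8\log(8K/\varepsilon).\tag{10}$$

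*Step 2 (The coupling).* Fix $\sigma\in\mathcal S$. Define the *key* of a pair $(z_I,t)$ as the unique $x_I\in\mathcal X^I$ with $\Phi^t_\sigma(x_I)=z_I$, if one exists. Otherwise the key is the pair $(z_I,t)$ itself. The key space is the disjoint union of $\mathcal X^I$ and $\mathcal X^I\times[0,1)$.

Let $b$ be any measurable map from keys to masks. Define $Y_I=\sigma$ and, for $l\in J$,

$$Y_l=\begin{cases}\arg\max X_{0,l}&\text{if }b_l(X_{0,I})=1,\\1&\text{otherwise.}\end{cases}$$

For any $(z,t)$, call the value of $b$ at the key of $(z_I,t)$ the mask of $(z,t)$. For $l\in J$, define $\tilde y_l(z,t)$ as $\arg\max z_l$ if this mask is one at $l$, and as $1$ otherwise.

The key of $(X_{t,I},t)$ is $X_{0,I}$. By Lemma B.1(1), moving toward the vertex of the largest coordinate preserves the $\arg\max$. Thus $Y=(\sigma,\tilde y(X_t,t))$ for every $t<1$, and the coupling is straight.

*Step 3 (The field).* Let $C_j=\{x:\arg\max x=j\}$, and define

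$$\Gamma_t=\mathcal X\setminus\bigcup_j\Phi^t_j(C_j),\qquad G(z,t)=\{l\in J:z_l\in\Gamma_t\}.$$

Say that $(z,t)$ *passes* if $|G(z,t)|\ge k$ and its mask vanishes on $G(z,t)$. With $\tilde y=\tilde y(z,t)$, set

$$v(z,t)=\begin{cases}u_{(1,\dots,1,\tilde y)}(z,t)&\text{if }t\le\delta,\\u_{(\sigma,\tilde y)}(z,t)&\text{if }t>\delta\text{ and }(z,t)\text{ passes},\\0&\text{otherwise.}\end{cases}$$

*Step 4 (The loss is at most $\varepsilon$ for every $\sigma$ and $b$).* For $t\le\delta$, the velocity is wrong at exactly $m$ positions. By Lemma B.1(3), these times contribute at most

$$4\pi^2\,\frac mL\,\omega([0,\delta])\le\varepsilon/2.$$

Now let $t>\delta$. A token with mask value one lies in some $\Phi_j^t(C_j)$, so the mask always vanishes on $G(X_t,t)$.

We claim that a token with mask value zero and initial position $x\in\mathcal E_\delta$ lies in $\Gamma_t$. Its position is $z=\Phi_1^t(x)=\lambda x+\tau e_1$. By injectivity, $z\notin\Phi^t_1(C_1)$. If $z\in\Phi^t_j(C_j)$ for some $j\ne1$, then Lemma B.1(1) gives

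$$t\le z_j-z_i\le\lambda(x_j-x_i)\qquad\text{for all }i\ne j.$$

The two largest coordinates of $x$ would then differ by at least $t>\delta$, a contradiction. This proves the claim.

Given $X_{0,I}$, the number of such tokens is binomial with mean $2k$. By the Chernoff bound, the event $F$ that there are fewer than $k$ has probability at most $e^{-k/4}$. Outside $F$, the interpolant passes at every $t>\delta$, and the field is exact. On $F$, the field is either exact or zero.

In each geometry, $(\mathbb E\|\dot X_{t,l}\|^4)^{1/2}\le4K$. In the Gaussian case this follows from $\|\dot X_{t,l}\|^2\le2+2\|X_{0,l}\|^2$. In the other two cases the speed is at most $\pi/2$. By Cauchy–Schwarz and (10), times $t>\delta$ contribute at most $4Ke^{-k/8}\le\varepsilon/2$.

*Step 5 (Independent masks).* Consider first an *ideal experiment*. The secret $\sigma$ is uniform on $\mathcal S$, and each distinct key met by the sampler receives an independent uniform mask.

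Compare it with a *reference experiment*. There, each distinct queried pair $(z_I,t)$ receives an independent uniform mask. Queries with $t\le\delta$ are answered as in Step 3, and all other queries are answered by zero. The secret is drawn but never used. Hence the queries and the output are independent of $\sigma$ and of the masks attached to times $t>\delta$.

We bound three events in the reference experiment.

- *Two distinct queried pairs have the same key.* Both pairs then lie on one path toward $\sigma$, at different times $t<t'$. So $z_I'=\Phi^r_\sigma(z_I)$ with $r=(t'-t)/(1-t)$. By Lemma B.1(2), at most one $\sigma$ satisfies this equation. The probability is at most $\binom M2/|\mathcal S|$.
- *Some query with $t>\delta$ passes.* The set $G(z,t)$ depends only on the query. A uniform mask vanishes on a given set of size at least $k$ with probability at most $(n_0/|J|)^k\le(2/3)^k$. The probability is at most $M(2/3)^k$.
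- *The output equals $\sigma$ on $I$.* The probability is at most $1/|\mathcal S|$.

Couple the two experiments by using the same secret, the same internal randomness and the same list of fresh masks. They agree unless one of the first two events occurs. In the ideal experiment, the output therefore equals $\sigma$ on $I$ with probability at most

$$P=\frac{M^2}{|\mathcal S|}+M(2/3)^k.$$

*Step 6 (A fixed measurable instance).* For each integer $n\ge1$, partition both components of the key space into countably many Borel pieces of diameter at most $1/n$. Assign independent uniform masks to the pieces. Every realization is a measurable map $b$, so Steps 2–4 apply to it.

Fix $\sigma$ and the sampler's internal randomness. Each query has at most $K^L+1$ possible answers over all choices of $b$. The sampler can therefore make only finitely many different queries over all possible runs. For large $n$, the distinct keys of these queries lie in distinct pieces, and the run has exactly the ideal conditional law.

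By dominated convergence, the probability that the output equals $\sigma$ on $I$ converges to its ideal value. It is thus at most $2P$ for some $n$. By averaging, it is at most $2P$ for some fixed $\sigma$ and $b$.

Every sequence in the support of $q$ equals $\sigma$ on $I$. By (9) and (10),

$$\hat q(\operatorname{supp}q)\le2M^2\,\frac{eK}\varepsilon\,e^{-Ls/200}+2M\,e^{-c_0Ls/40}\le(MK/\varepsilon)^5e^{-cLs}.\qquad∎$$

### B.4 Proofs of the Consequences

*Uniform training times.* Put $\ell=\log(eK/h)\ge1$, $s=\sqrt{h\ell}\le1$ and $\eta_0=\sqrt{h/\ell}=h/s$. Then

$$\ell/2\le\log(eK/\eta_0)\le3\ell/2,\qquad\text{so}\qquad s/2\le H(\eta_0)\le3s/2.$$

The function $H$ is increasing and concave on $[0,1]$, with $H(0)=0$. Every $\delta$ satisfies either $a\delta\ge s$ or $\eta(\delta)\ge\eta_0$, so $R\ge s/2$. The choice $\delta=s/(2a)$ gives $a\delta+H(\eta(\delta))\le s/2+2H(\eta_0)\le7s/2$. This proves (4).

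For total variation, take $\delta=\frac12\sqrt{\varepsilon/a}$ in Theorem 3.1. For the converse, $H(\eta)\ge\eta$ gives $R\ge\sqrt{a\varepsilon}$ when $a\varepsilon\le1$, and Theorem 3.2 applies.

*Other schedules.* The first term in (3) increases with $\delta$, and the second does not. So $R$ lies between the minimum and the sum of the two terms at any admissible $\delta$.

If $\omega([0,\delta])\asymp\delta^b$ with $b\ge0$, both terms have order $\delta$ at $\delta=(\varepsilon\log(1/\varepsilon))^{1/(b+1)}$. This gives the first two rows of the table.

For the standard logit-normal law, $\log\omega([0,\delta])\sim-\frac12\log^2(1/\delta)$. Evaluate the two terms at $\delta=\exp\big(-(1\pm\gamma)\sqrt{2\log(1/\varepsilon)}\big)$, with $\gamma\in(0,1)$ fixed. With the plus sign, $\eta(\delta)=1$ for small $\varepsilon$, so $R\ge a\delta$. With the minus sign, the second term is $o(\delta)$, so $R\le(a+o(1))\delta$. Letting $\gamma\downarrow0$ gives the third row.

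*Proof of Corollary 4.1.* Let $T_n=\mathbb E\sum_ld_{\mathbb S}(X_{0,l},e_{Y_l})^2$ be the transport cost of the $n$-th coupling, and let $V_n$ be its defect from (1). Squared distance is at most path energy, the marginals are preserved, and geodesics have constant speed. As in [1, 2], it follows that

$$T_{n+1}\le\int_0^1\mathbb E\|v^X(X_t,t)\|^2dt=T_n-V_n.$$

For $x\in[0,1]$, we have $\pi^2/4-\pi x\le\arccos^2x\le\pi^2/4$. By (5), all costs lie in an interval of length $\pi La/K$. Hence some $n<N$ has $V_n/L\le\pi a/(KN)$.

By (1), the loss of $v$ on this coupling is at most $\pi a/(KN)+\xi=h/a$. Apply Theorem 3.1 with $\varepsilon=h/a$ and the $\delta$ used to prove (4). The constant is $13\cdot\frac72\le46$. ∎

*Proof of Corollary 4.2.* On the sphere $\bar p_t=p_0$, so (6) also holds for the time-independent kernel $r(y\mid z,0)$. By the triangle inequality,

$$\|v(X_t,0)-(1-t)\dot X_t\|\le\Lambda t\sqrt L+\|v(X_t,t)-\dot X_t\|+t\|\dot X_t\|.$$

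Since $\|\dot X_t\|^2\le\pi^2L/4\le3L$, Lemma B.1(4) shows that the number $W$ of errors of this decoder satisfies $\mathbb EW\le2L\eta'$. The rest of the proof of Theorem 3.1 is unchanged. ∎

## C Limitations

The error is measured against the target of the coupling. Errors of a learned teacher relative to the data are not controlled, and Corollary 4.1 assumes exact earlier rounds. The loss is the population loss, which must be estimated on held-out pairs. The divergence $\mathrm{KL}(q\|\hat q)$ measures excess code length. A small value per token does not imply that whole samples are valid, which is addressed by the total variation bound under a stronger requirement on the loss.

The lower bound is a worst-case statement for black-box access. Its fields are highly irregular, and we do not claim that its straight couplings arise from reflow started at the independent coupling. It does not rule out gains from additional steps for particular trained networks. The two KL bounds are shown to match only in the range stated in Theorem 3.3, and the constants have not been optimized.
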